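\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{\textbf{Joint Exclusivity under $k$-wise Independence}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A non-negative random vector is jointly exclusive (JE) if its $n$ components are never all positive. Mohammed showed that marginals $F_1,\dots,F_n$ admit such a vector exactly when the expected number $\tau$ of positive components, or claims, is at most $n-1$, and that the number of claims can be confined to $\lfloor\tau\rfloor$ and $\lceil\tau\rceil$. We extend both statements to vectors in which any $k$ components are independent, for every $k$ and all marginals with $0<F_i(0)<1$. First, we give explicit formulas for both endpoints of the narrowest attainable range of the number of claims, correct to within $O(1+\sqrt v)$, where $v$ is its variance under independence. Second, we show that the largest order of independence compatible with JE is
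\[
1+\sum_{i=1}^n\min\{2F_i(0),1\}-\Theta\bigl(1+V^{1/3}\bigr),\qquad
V=4\sum_{i=1}^nF_i(0)\bigl(1-F_i(0)\bigr)\bigl(1-2F_i(0)\bigr)_+ .
\]
All implied constants are absolute. For identical marginals, this closes the logarithmic gap in a theorem of Benjamini, Gurel-Gurevich and Peled.

\medskip
\noindent\textit{Key words and phrases}: joint exclusivity; $m$-exclusivity; $k$-wise independence; Fr\'echet class; maximum modulus principle.
\end{abstract}

\section{Introduction}

Let $N=\{1,\dots,n\}$, and let $X_N=(X_1,\dots,X_n)$ be the non-negative losses of $n$ lines of business, with marginals $F_1,\dots,F_n$. The lines that claim form the set $\A=\{i:X_i>0\}$, whose expected size is $\tau=\sum_i(1-F_i(0))$. Relaxing the mutual exclusivity of \citet{DD}, \citet{M} calls $X_N$ \emph{$m$-exclusive} if $|\A|\le m-1$ almost surely, and \emph{jointly exclusive} (JE) in the case $m=n$. The main theorem of that paper, Theorem~3.2, states that a JE vector with the given marginals exists if and only if
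\begin{equation}\label{eq:M}
\tau\le n-1 .
\end{equation}
It also provides a vector with $|\A|\in\{\lfloor\tau\rfloor,\lceil\tau\rceil\}$, which settles $m$-exclusivity for every $m$.

In that vector, all claim indicators are functions of one uniform variable, and the dependence is already visible in pairs of lines. JE itself, however, restricts only the joint behaviour of all $n$ lines. This raises the question: \emph{which marginals admit an exclusive vector whose small sub-portfolios show no dependence at all?}

\begin{definition}
For $1\le k\le n$, the vector $X_N$ is \emph{$k$-wise independent} if any $k$ of its components are independent.
\end{definition}

The case $k=1$ imposes nothing and is the setting of~\eqref{eq:M}. For unequal marginals, exact criteria for JE also follow from the probability bounds of \citet[Theorem~2.2]{RN} when $k=2$, and from those of \citet{NRT} when $k=n-1$.

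For general $k$, the results we know of concern equal claim probabilities $q$. Let $n_c(k,q)$ be the least number of lines for which JE and $k$-wise independence are compatible. For $q\ge\frac12$, \citet[Theorem~27]{BGP} proved
\begin{equation}\label{eq:BGP}
\frac{k}{2(1-q)}\le n_c(k,q)\le\frac{Ck}{1-q}\log\frac1{1-q},
\end{equation}
with a slight refinement of the lower bound, and with the upper bound restricted to prime powers $1/(1-q)$. The limit $q\to1$ is a model problem in sieve theory posed by \citet{S}. There, \citet{Br} obtained the leading asymptotics and a cube-root improvement of the necessary condition. For $q=\frac12$, $m$-exclusivity is a question about covering radii. \citet{T} gave a necessary condition, which is tight up to a constant factor in $m-n/2$ by results of \citet{Ba} and \citet{BHLV}. The opposite problem, of maximising the probability that all lines claim, is studied by \citet{PYY} and \citet{BEKK}.

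We prove two theorems, valid for every $k$ and all marginals with $0<F_i(0)<1$. Theorem~\ref{thm:range} replaces $\lfloor\tau\rfloor$ and $\lceil\tau\rceil$ by explicit numbers $\tau_k^-$ and $\tau_k^+$. Up to an error $O(1+\sqrt v)$, where $v$ is the variance of $|\A|$ under independence, one $k$-wise independent vector keeps $|\A|$ between these numbers, and none improves on either of them. The existence proof rests on an inequality for the maximum modulus of generating functions (Lemma~\ref{lem:max}).

Theorem~\ref{thm:JE} treats JE more precisely. It finds the leading term of the largest admissible $k$ and the exact order of the correction. Its existence part uses an explicit density, and its necessary condition reduces to~\eqref{eq:M} when $k=1$. Neither theorem is an exact criterion, and in the cases listed above where one is known, that criterion remains sharper than our sufficient conditions.

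Section~\ref{sec:pre} collects the tools, and Section~\ref{sec:main} contains the two theorems. Section~\ref{sec:disc} treats identical marginals and thresholds, and Section~\ref{sec:conc} lists open questions. Two of the converse statements are proved in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation and duality}

Write $z_i=F_i(0)$ and $q_i=1-z_i$. We assume throughout that $0<z_i<1$; any other line only adds a constant to $|\A|$. Put
\[
\xi_i=\mathbf 1\{X_i=0\},\qquad Z=\sum_i\xi_i=n-|\A|,\qquad
\sigma=\sum_iz_i=n-\tau,\qquad v=\sum_iz_iq_i .
\]
Thus JE means $Z\ge1$ almost surely. A \emph{polynomial} is a function of $\xi\in\{0,1\}^n$, and its degree is that of its multilinear expansion. The symbol $\E$ refers to independent $\xi_i$ with means $z_i$, and $\E_\nu$ to another law $\nu$ of $\xi$. The following duality is standard; compare \citet[Proposition~4]{BGP}.

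\begin{lemma}\label{lem:dual}
For $\Omega\subseteq\{0,1\}^n$, the following are equivalent:
\begin{itemize}
\item[(a)] some $k$-wise independent $X_N$ with marginals $F_1,\dots,F_n$ has $\xi\in\Omega$ almost surely;
\item[(b)] some law $\nu$ on $\Omega$ satisfies $\E_\nu P=\E P$ for all polynomials $P$ of degree at most $k$;
\item[(c)] $\E P\ge0$ for every real polynomial $P$ of degree at most $k$ that is non-negative on $\Omega$.
\end{itemize}
\end{lemma}

\begin{proof}
Clearly (a)$\Rightarrow$(b)$\Rightarrow$(c). Under (c), Farkas' lemma writes $P\mapsto\E P$, on polynomials of degree at most $k$, as a non-negative combination of evaluations at points of $\Omega$. Taking $P=1$ shows that the weights sum to one, which gives (b). Under (b), let $\xi\sim\nu$ and $X_i=(1-\xi_i)Y_i$, where the $Y_i$ are independent of each other and of $\xi$, and $Y_i$ has law $F_i$ conditioned on $(0,\infty)$.
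\end{proof}

\subsection{The edge function}

For $z\in(0,1)$ and $t>0$, let
\[
\psi(z,t)=\min\Bigl\{1,\ 1+\frac t2-\sqrt{1+(1-2z)t+\frac{t^2}4}\Bigr\}.
\]
For $z_N=(z_1,\dots,z_n)$, define the \emph{edge function}
\begin{equation}\label{eq:lambda}
\lambda_k(z_N)=\sup_{t>0}\frac1t\Bigl(\sum_{i\in N}\psi(z_i,t)-k\Bigr).
\end{equation}

\begin{lemma}\label{lem:psi}
Let $q=1-z$, $\delta=1-2z$ and $\psi=\psi(z,t)$.
\begin{itemize}
\item[(a)] $0\le\psi\le tz-zqt^2/(2+t)$, and $|\psi(z,t)-\psi(z',t)|\le2t|z-z'|$.
\item[(b)] $\psi=1$ if and only if $1+\delta t\le0$.
\item[(c)] If $1+\delta t\ge0$, then $\psi^2-(2+t)\psi+2tz=0$. Moreover, there is $p=p(z,t)\in(0,\frac12]$, continuous in $t$, such that $p(1-p)\le t^2zq$ and, for all real $g_0,g_1$,
\begin{multline}\label{eq:ground}
t\bigl(\sqrt{z(1-p)}\,g_0-\sqrt{qp}\,g_1\bigr)^2+2pg_1^2\\
=\psi\,\bigl((1-p)g_0^2+pg_1^2\bigr)+t\sqrt{zqp(1-p)}\,(g_0-g_1)^2 .
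\end{multline}
\end{itemize}
\end{lemma}

\begin{proof}
Let $\rho$ be the square root in the definition of $\psi$, and let $\tilde\psi=1+t/2-\rho$. Then $\rho^2=(1+\delta t/2)^2+zqt^2$ and $\rho\le1+t/2$. Hence $\tilde\psi\ge0$ and
\[
tz-\tilde\psi=\rho-(1+\delta t/2)=\frac{zqt^2}{\rho+1+\delta t/2}\ge\frac{zqt^2}{2+t}.
\]
Next, $\tilde\psi\ge1$ means $\rho\le t/2$, which gives (b). If $1+\delta t\ge0$, then $\rho\ge\max\{t/2,1-t/2\}\ge\frac12$, so $\partial\tilde\psi/\partial z=t/\rho\le2t$. This completes (a).

For (c), $\tilde\psi$ is the smaller eigenvalue of the quadratic form $t(\sqrt z\,x_0-\sqrt q\,x_1)^2+2x_1^2$, whose matrix has trace $2+t$ and determinant $2tz$. A unit eigenvector is $(\sqrt{1-p},\sqrt p)$, where $1-2p=(1+\delta t/2)/\rho>0$ and $2\sqrt{p(1-p)}=t\sqrt{zq}/\rho\le2t\sqrt{zq}$. Put $x_0=\sqrt{1-p}\,g_0$ and $x_1=\sqrt p\,g_1$. The form minus $\psi(x_0^2+x_1^2)$ is non-negative and vanishes when $g_0=g_1$, so it is a multiple of $(g_0-g_1)^2$. The coefficient of $g_0g_1$ identifies the multiple.
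\end{proof}

By (a), $0\le\lambda_k(z_N)\le\sigma$, and $\lambda_k$ is $2$-Lipschitz in the $\ell^1$ norm.

\subsection{Test polynomials}

Let $\varphi_i=(z_i-\xi_i)/\sqrt{z_iq_i}$. The products $\varphi_S=\prod_{i\in S}\varphi_i$, $S\subseteq N$, are orthonormal under $\E$. Given numbers $p_i\in(0,1)$, let $T$ be a random set that contains each $i$ independently with probability $p_i$; averages over $T$ are also denoted by $\E$. For $g:\mathbb Z\to\mathbb C$, put
\begin{equation}\label{eq:Q}
Q_g=\sum_{S\subseteq N}g(|S|)\sqrt{\P(T=S)}\;\varphi_S .
\end{equation}

\begin{lemma}\label{lem:Q}
With $T_i=|T\setminus\{i\}|$, we have $\E|Q_g|^2=\E|g(|T|)|^2$ and
\[
\E\bigl[\xi_i|Q_g|^2\bigr]=\E\bigl|\sqrt{z_i(1-p_i)}\,g(T_i)-\sqrt{q_ip_i}\,g(T_i+1)\bigr|^2 .
\]
If $p_i=z_i$ for all $i$, and $g(j)=(D-j)_+$ for an integer $D\ge1$, then
\begin{equation}\label{eq:selberg}
\E\bigl[(Z-1)Q_g^2\bigr]=(\sigma-D)\,\E(D-Z)_+ .
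\end{equation}
\end{lemma}

\begin{proof}
The first identity is orthonormality. For the second, substitute $\xi_i=1$, so that $\varphi_i=-\sqrt{q_i/z_i}$. Then merge the terms $S$ and $S\cup\{i\}$, and use orthonormality in the other coordinates.

In the last case, $|T|$ has the law of $Z$, and $g(j)-g(j+1)\in\{0,1\}$. Hence
\[
\E[ZQ_g^2]=\sum_iz_iq_i\,\E[g(T_i)-g(T_i+1)]=-\mathrm{Cov}(Z,g(Z))=\E[(\sigma-Z)g(Z)].
\]
Subtracting $\E Q_g^2=\E[(D-Z)g(Z)]$ gives~\eqref{eq:selberg}.
\end{proof}

Testing against a linear function times a square is the idea of the lower-bound sieve of \citet{S}.

\section{Main Results}\label{sec:main}

\subsection{The range of the number of claims}

By Lemma~\ref{lem:dual}, existence follows if no polynomial of degree $k$ can carry much weight where $Z$ is small or large. We measure this weight through a generating function on the torus $\mathbb T^n=\{x\in\mathbb C^n:|x_1|=\dots=|x_n|=1\}$, writing $x^\xi=\prod_ix_i^{\xi_i}$. The next proof differentiates at a point of maximum modulus, as in the lemma of \citet{J}.

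\begin{lemma}\label{lem:max}
Let $P\ne0$ have degree at most $k$, and let $x\in\mathbb T^n$ maximise $|\E[Px^\xi]|$. Then $\E[ZPx^\xi]/\E[Px^\xi]$ is real and at least $\lambda_k(z_N)$.
\end{lemma}

\begin{proof}
The maximum is positive because $P\ne0$. Put $y_i=\E[\xi_iPx^\xi]/\E[Px^\xi]$. As a function of $x_i$ alone, $\E[Px^\xi]=\alpha+\beta x_i$. Maximality forces $|\alpha+\beta x_i|=|\alpha|+|\beta|$, so $y_i=|\beta|/(|\alpha|+|\beta|)\in[0,1]$. It remains to show, for each $t>0$, that
\begin{equation}\label{eq:goal}
\sum_i\psi(z_i,t)-t\sum_iy_i\le k .
\end{equation}

\emph{Step 1: a curve through $x$.} For complex $a$ with $|a|<1$, let $f_a(w)=(1+\bar aw)/(1+a/w)$. This function is analytic on $|w|\ge1$, has modulus one on $|w|=1$, and equals $\bar aw+O(1)$ as $w\to\infty$. Also,
\begin{equation}\label{eq:logder}
\frac{f_a'(1)}{f_a(1)}=2\,\mathrm{Re}\,\frac a{1+a}\ge-\frac{2|a|}{1-|a|}.
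\end{equation}
Choose $t_i\in(0,t]$ with $1+(1-2z_i)t_i>0$, and put
\[
\psi_i=\psi(z_i,t_i),\qquad a_i=\frac{\psi_i}{2-\psi_i},\qquad
c_i=\frac{t_i-\psi_i}{2+t_i-\psi_i}.
\]
By Lemma~\ref{lem:psi}, $a_i,c_i\in[0,1)$. The quadratic equation for $\psi_i$ gives $\psi_i(2+t_i-\psi_i)=2t_iz_i$ and $(t_i-\psi_i)(2-\psi_i)=2t_iq_i$, whence $q_ia_i=z_ic_i$.

The map $\zeta\mapsto-(\zeta+c_i)/(1+c_i\zeta)$ is a bijection of the unit circle. Let $\zeta_i$ be the preimage of $x_i$, and define
\[
f_{i,0}=f_{a_i},\qquad f_{i,1}=-\zeta_i\,f_{\zeta_ic_i}.
\]
Then $f_{i,0}(1)=1$ and $f_{i,1}(1)=x_i$. By~\eqref{eq:logder}, the logarithmic derivatives $d_{i,0},d_{i,1}$ of these functions at $1$ are real, with $d_{i,0}=\psi_i$ and $d_{i,1}\ge\psi_i-t_i$. Finally,
\begin{equation}\label{eq:cancel}
\E f_{i,\xi_i}(w)=(q_ia_i-z_ic_i)\,w+O(1)=O(1),\qquad w\to\infty .
\end{equation}

\emph{Step 2: the maximum principle.} Let $A(w)=w^{-k}\,\E[P\prod_if_{i,\xi_i}(w)]$. For each monomial of $P$, the expectation factorises over $i$. The at most $k$ coordinates in the monomial contribute $O(|w|)$ each, and the others contribute $O(1)$ by~\eqref{eq:cancel}. Thus $A$ is analytic and bounded on $|w|\ge1$.

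On $|w|=1$, the product $\prod_if_{i,\xi_i}(w)$ is a unimodular constant times $\tilde x^\xi$ for some $\tilde x\in\mathbb T^n$. Hence $|A(w)|\le|\E[Px^\xi]|=|A(1)|$ there, and so for all $|w|\ge1$. Differentiating along the real axis at $w=1$ gives
\[
0\ge\mathrm{Re}\,\frac{A'(1)}{A(1)}
=-k+\sum_i\bigl((1-y_i)d_{i,0}+y_id_{i,1}\bigr)
\ge-k+\sum_i(\psi_i-ty_i).
\]
Take $t_i=t$ if $1+(1-2z_i)t>0$, and otherwise let $t_i\uparrow1/(2z_i-1)$. Then $\psi_i\to\psi(z_i,t)$, and~\eqref{eq:goal} follows.
\end{proof}

\begin{theorem}\label{thm:range}
Let $F_1,\dots,F_n$ be distributions on $[0,\infty)$ with $0<F_i(0)<1$, and let $1\le k\le n$. Put
\[
\tau_k^-=\lambda_k(q_1,\dots,q_n),\qquad \tau_k^+=n-\lambda_k(z_1,\dots,z_n).
\]
\begin{itemize}
\item[(a)] There is a $k$-wise independent vector with these marginals such that
\[
\tau_k^--3\sqrt v-2<|\A|<\tau_k^++3\sqrt v+2\qquad\text{almost surely}.
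\]
\item[(b)] Every $k$-wise independent vector with these marginals satisfies
\[
\operatorname{ess\,inf}|\A|\le\tau_k^-+13\sqrt v+5,\qquad
\operatorname{ess\,sup}|\A|\ge\tau_k^+-13\sqrt v-5 .
\]
\end{itemize}
In particular, a $k$-wise independent $m$-exclusive vector with these marginals exists if $m\ge\tau_k^++3\sqrt v+2$, and only if $m\ge\tau_k^+-13\sqrt v-4$.
\end{theorem}

\begin{proof}
Part (b) is proved in Appendix~\ref{app}. For (a), write $\lambda=\lambda_k(z_N)$ and $\Delta=3\sqrt v+2$, and let $\Omega$ be the set of $\xi$ satisfying the inequalities in (a). Let $P\ne0$ be a real polynomial of degree at most $k$ with $P\ge0$ on $\Omega$. By Lemma~\ref{lem:dual}, it suffices to show that $\E P\ge0$.

\emph{Step 1: exponential tilting.} For $\eta\ge0$, put
\[
S(\eta)=\max_{x\in\mathbb T^n}\bigl|\E[P\,\ee^{-\eta Z}x^\xi]\bigr| .
\]
This function is positive and locally Lipschitz. Let $\eta>0$ be a point where it is differentiable, and let $x$ be a maximiser there. The function $\eta'\mapsto|\E[P\ee^{-\eta'Z}x^\xi]|$ lies below $S$ and touches it at $\eta$, so their derivatives at $\eta$ agree.

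Up to normalisation, the weight $\ee^{-\eta Z}$ turns the independent law into the independent law with means $z_i(\eta)=z_i\ee^{-\eta}/(q_i+z_i\ee^{-\eta})$. These satisfy $0\le z_i-z_i(\eta)\le z_iq_i(\ee^\eta-1)$. Lemma~\ref{lem:max}, applied to that law, and the Lipschitz property of $\lambda_k$ give
\[
(\log S)'(\eta)\le-\lambda_k(z_N(\eta))\le-\lambda+2v(\ee^\eta-1).
\]
Integrate up to $\eta=1/(1+\sqrt v)$, a value we now fix. Since $2v(\ee^\eta-1-\eta)\le v\eta^2/(1-\eta)=\eta\sqrt v$ and $\eta(\Delta-\sqrt v)=2$, we obtain
\begin{equation}\label{eq:decay}
\ee^{\eta(\lambda-\Delta)}S(\eta)\le\ee^{-2}S(0).
\end{equation}

\emph{Step 2: a cut-off.} With $u=Z-\lambda+\Delta$, define
\[
G_+=\ee^{-\eta u}\,\frac{\ee^{-\eta|u|}-\ee^{-\eta\Delta}\,\ee^{-\eta|u-\Delta|}}{1-\ee^{-2\eta\Delta}} .
\]
Then $G_+=1$ for $u\le0$, $G_+=0$ for $u\ge\Delta$, and $0\le G_+\le1$ in between. The function $\ee^{-\eta|u|}$ is the characteristic function of a Cauchy law, so it is an average of the functions $\ee^{\ii\theta u}$. A factor $\ee^{\ii\theta Z}$ can be absorbed into $x^\xi$. Hence, by~\eqref{eq:decay} and $\eta\Delta\ge2$, every $x\in\mathbb T^n$ satisfies
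\[
\bigl|\E[PG_+x^\xi]\bigr|\le\frac{\ee^{\eta(\lambda-\Delta)}S(\eta)}{1-\ee^{-\eta\Delta}}
\le\frac{S(0)}{\ee^2-1}\le\frac{S(0)}4 .
\]

\emph{Step 3: conclusion.} Replacing each $\xi_i$ by $1-\xi_i$ exchanges $z_i$ with $q_i$ and leaves $S(0)$ unchanged. This yields a function $G_-$ with values in $[0,1]$ and the same bound, equal to one for $|\A|\le\tau_k^--\Delta$ and to zero for $|\A|\ge\tau_k^-$. As $\tau_k^-\le\tau\le\tau_k^+$, the supports of $G_+$ and $G_-$ are disjoint. So $G=G_++G_-$ takes values in $[0,1]$ and equals one outside $\Omega$, and $P(1-G)\ge0$ everywhere.

Splitting $P=PG+P(1-G)$ in the definition of $S(0)$ gives $S(0)\le\frac12S(0)+\E[P(1-G)]$. Therefore
\[
\E P=\E[P(1-G)]+\E[PG]\ge\tfrac12S(0)-\tfrac12S(0)=0 .\qedhere
\]
\end{proof}

\begin{remark}
\mbox{}
\begin{itemize}
\item[(1)] By Lemma~\ref{lem:psi}(a), both $\tau_k^+-\tau$ and $\tau-\tau_k^-$ are at least
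\[
\inf_{t>0}\Bigl(\frac kt+\frac{vt}{2+t}\Bigr)\ge\min\bigl\{\sqrt{kv},\,v/2\bigr\}.
\]
Thus, when $k,v\to\infty$, the theorem determines the smallest attainable value of $\operatorname{ess\,sup}|\A|-\tau$ up to a factor $1+O(k^{-1/2}+v^{-1/2})$, and likewise at the lower end.
\item[(2)] For $k=1$, the vector of \citet{M} also minimises $|\A|$ in convex order. For $k\ge2$, all admissible counts have mean $\tau$ and variance $v$, so two of them are comparable in convex order only if they have the same law. For this reason we minimise the range.
\end{itemize}
\end{remark}

\subsection{Joint exclusivity}

JE removes a single point of $\{0,1\}^n$, and in this case more can be said. Let $b_i=(1-2z_i)_+$ and
\[
K=\sum_i\min\{2z_i,1\}=n-\sum_ib_i,\qquad
V=4\sum_iz_iq_ib_i=\sum_ib_i(1-b_i^2).
\]
If all $z_i\le\frac12$, then $K/2$ and $V/4$ are the mean and the third cumulant of $Z$ under independence. We shall use the weighted count $Z_b=\sum_ib_i\xi_i$ and the odd function
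\begin{equation}\label{eq:Gamma}
\Gamma(t)=\sum_i\bigl(\arctan(b_it)-b_i\arctan t\bigr),\qquad
\Gamma'(t)=\sum_i\frac{b_i(1-b_i^2)\,t^2}{(1+t^2)(1+b_i^2t^2)} .
\end{equation}

\begin{theorem}\label{thm:JE}
Let $F_1,\dots,F_n$ be distributions on $[0,\infty)$ with $0<F_i(0)<1$, and let $1\le k\le n$.
\begin{itemize}
\item[(a)] If $k\le K-\max\{20,\,6V^{1/3}\}$, then a $k$-wise independent JE vector with these marginals exists. Its law can be taken to have density at most $2$ with respect to the independent law.
\item[(b)] If a $k$-wise independent JE vector with these marginals exists, then
\begin{equation}\label{eq:nec}
\sum_{i\notin J}F_i(0)\ge\Bigl\lceil\frac{k-|J|}2\Bigr\rceil
\qquad\text{for all }J\subseteq N\text{ with }|J|<k .
\end{equation}
In particular, $k\le K$.
\item[(c)] Under the hypothesis of (b), $k\le K+1-cV^{1/3}$, where $c>0$ is an absolute constant.
\end{itemize}
Consequently, if $k^*$ is the largest admissible $k$, with $k^*=0$ when there is none, then $K+1-k^*$ lies between two positive absolute multiples of $1+V^{1/3}$.
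\end{theorem}

For $k=1$, condition~\eqref{eq:nec} is~\eqref{eq:M}. For $k=2$, it reads $\sigma-\max_iz_i\ge1$, which is the criterion of \citet{RN}.

\begin{proof}
(a) We construct a real function $h$ on $\{0,1\}^n$ that is orthogonal to every function of at most $k$ coordinates and satisfies $|h|\le h(0)$ with $h(0)>0$. Then $1-h(\xi)/h(0)$ is a density with values in $[0,2]$. It vanishes at $\xi=0$ and leaves all $k$-dimensional margins unchanged, so attaching severities as in Lemma~\ref{lem:dual} proves (a).

\emph{Step 1: orthogonality.} Let $x=K-k$ and $\beta=x/3$. Put $\epsilon_i=1$ if $\xi_i=0$ and $\epsilon_i=-\min\{1,q_i/z_i\}$ if $\xi_i=1$, so that $\E\epsilon_i=b_i$. Define
\begin{equation}\label{eq:h}
h(\xi)=\frac\beta{2\pi\ii}\int_{-\ii\infty}^{\ii\infty}
\Bigl(\prod_{i\in N}\frac{\epsilon_i+b_iy}{1-b_iy}\Bigr)
\Bigl(\frac{1-y}{1+y}\Bigr)^{n-k}\frac{\dd y}{(1-\beta y)^6}.
\end{equation}
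Multiply the integrand by a function of at most $k$ coordinates and take expectations. Each of the at least $n-k$ other coordinates contributes $\E(\epsilon_i+b_iy)=b_i(1+y)$, which cancels the pole at $y=-1$. The result is a rational function that has no pole in $\mathrm{Re}\,y\le0$ and is $O(|y|^{-6})$ at infinity. Its integral therefore vanishes.

\emph{Step 2: the phase.} If $\xi_i=1$, the $i$-th factor in~\eqref{eq:h} equals $\epsilon_i$. If $\xi_i=0$ and $y=\ii t$, it equals $\exp(2\ii\arctan(b_it))$. Since $n-k=x+\sum_ib_i$, the substitution $t=s/\beta$ gives $h(\xi)=H(\xi)\prod_i\epsilon_i$, where
\[
H(\xi)=\frac1{2\pi}\int_{\mathbb R}\ee^{-\ii(6+r)s}\,\ee^{\ii(E_0(s)+E_1(s))}\frac{\dd s}{(1-\ii s)^6},
\qquad r=\frac{2Z_b}\beta,
\]
\[
E_0(s)=2x(t-\arctan t)+2\Gamma(t),\qquad
E_1(s)=2\sum_i\xi_i\bigl(b_it-\arctan(b_it)\bigr).
\]
The functions $E_0$ and $E_1$ are odd, so $H$ is real. From~\eqref{eq:Gamma}, $x\ge20$ and $x^3\ge216V$, we get
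\[
0\le E_0'(s)\le\Bigl(\frac{54}{x^2}+\frac{54V}{x^3}\Bigr)s^2\le0.385\,s^2,\qquad
0\le E_1'(s)\le\frac{9r}{x^2}\,s^2\le0.0225\,rs^2 .
\]

\emph{Step 3: $|H|\le H(0)$.} Without $E_0$ and $E_1$, the integral would equal $\gamma(6+r)$, where $\gamma(w)=w^5\ee^{-w}/120$ is a gamma density. We have $\gamma(6)>0.16$ and $\gamma(8)>0.09$. On $[6,8]$, the function $-\gamma'$ rises and then falls, and its endpoint values give $-\gamma'\ge0.026$. The integrals $I_j=\frac1{2\pi}\int|s|^j(1+s^2)^{-3}\dd s$ are $I_2=\frac1{16}$, $I_3=\frac1{4\pi}$ and $I_4=\frac3{16}$.

Suppose first that $r\le2$. Then $|H(\xi)-\gamma(6+r)|\le0.43\,I_3/3<0.012$. Hence $H(\xi)>0$ and $H(0)>0.148$. Moreover,
\[
\bigl|\ee^{\ii E_0}(1-\ee^{-\ii rs}\ee^{\ii E_1})-(1-\ee^{-\ii rs})\bigr|\le r|s|\,|E_0|+|E_1| ,
\]
and so
\[
H(0)-H(\xi)\ge\gamma(6)-\gamma(6+r)-\frac r3\bigl(0.385\,I_4+0.0225\,I_3\bigr)
\ge0.026\,r-0.025\,r\ge0 .
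\]
If $r\ge2$, one integration by parts gives
\[
(6+r)|H(\xi)|\le\frac1{2\pi}\int\frac{6\dd s}{(1+s^2)^{7/2}}+(0.385+0.0225\,r)I_2
\le1.05+0.002\,r ,
\]
the first term being $16/(5\pi)$. Thus $|H(\xi)|<0.14<H(0)$. As $|\epsilon_i|\le1$, this proves (a).

(b) Let $\nu$ be the law of $\xi$. The event $\{\xi_i=0,\ i\in J\}$ has probability $\prod_{i\in J}q_i>0$. Conditionally on it, the other indicators are $(k-|J|)$-wise independent, keep their means, and do not all vanish. It therefore suffices to treat $J=\emptyset$.

Let $D=\lceil k/2\rceil$, and take $Q_g$ as in~\eqref{eq:selberg}. The polynomial $(Z-1)Q_g^2$ has degree at most $2D-1\le k$ and is non-negative $\nu$-almost surely. Since $\E(D-Z)_+>0$, identity~\eqref{eq:selberg} gives $\sigma\ge D$, which is~\eqref{eq:nec}. For $J=\{i:z_i\ge\frac12\}$, either $k\le|J|\le K$, or~\eqref{eq:nec} gives $k\le|J|+2\sum_{i\notin J}z_i=K$.

Part (c) is proved in Appendix~\ref{app}. The final statement follows from (a)--(c), together with $K\ge V/2$ in the case $k^*=0$.
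\end{proof}

\section{Further Discussion}\label{sec:disc}

\subsection{Identical claim probabilities}

Let $q_i=q$ for all $i$, and suppose that $k\le2n\min\{q,1-q\}$. Substituting $s=1/t$ in~\eqref{eq:lambda} and omitting the truncation in $\psi$ leaves the concave function
\[
\frac n2+(n-k)s-n\sqrt{(s+\tfrac12-z)^2+z(1-z)} .
\]
For $z\in\{q,1-q\}$, the restriction on $k$ places its maximiser in $s\ge(2z-1)_+$, where the truncation has no effect. Evaluating the maximum gives
\[
\tau_k^\pm=nq+k\bigl(\tfrac12-q\bigr)\pm\sqrt{q(1-q)\,k(2n-k)} .
\]
For $q=\frac12$, Theorem~\ref{thm:range} shows that the smallest attainable value of $\operatorname{ess\,sup}\bigl||\A|-n/2\bigr|$ is $\frac12\sqrt{k(2n-k)}+O(\sqrt n)$, for every $k\le n$. This refines the order $\sqrt{kn}$ found by \citet{BHLV}.

Theorem~\ref{thm:JE} removes both the logarithm and the prime-power restriction from~\eqref{eq:BGP}.

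\begin{corollary}
Uniformly in $k\ge1$ and $q\in[\frac12,1)$,
\[
2(1-q)\,n_c(k,q)=k-1+\Theta\bigl(1+((2q-1)k)^{1/3}\bigr).
\]
\end{corollary}

\begin{proof}
Here $K=2n(1-q)$ and $V=2q(2q-1)K$. The lower bound follows from Theorem~\ref{thm:JE}(b),(c), since $K\ge k$ gives $V\ge(2q-1)k$. For the upper bound, put $y=((2q-1)k)^{1/3}$ and take the least $n$ with $K\ge k+30(1+y)$. Then $K\le k+31+30y\le62k$, so $6V^{1/3}\le6\cdot124^{1/3}y\le30y$, and Theorem~\ref{thm:JE}(a) applies.
\end{proof}

\subsection{Exclusivity above thresholds}

Both theorems concern only the indicators, so they carry over to the threshold setting of \citet[Section~4.1]{M}. Given levels $\alpha_i\in(0,1)$, take $z_i=\alpha_i$. Conditionally on $\xi$, draw independent $U_i$, uniform on $(0,\alpha_i]$ if $\xi_i=1$ and on $(\alpha_i,1)$ otherwise. This gives a copula whose $k$-dimensional margins are all independence copulas, with $|\A|$ counting the exceedances. Conversely, the exceedance indicators of any such copula are $k$-wise independent. For continuous, $k$-wise independent losses, Theorem~\ref{thm:range} thus gives the lowest attainable cap on simultaneous Value-at-Risk breaches, up to $O(1+\sqrt v)$.

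\section{Conclusions}\label{sec:conc}

For marginals with $0<F_i(0)<1$, the atoms at zero determine how much independence an exclusive vector can have. Under $k$-wise independence, the narrowest range of the number of claims is $[\tau_k^-,\tau_k^+]$ up to $O(1+\sqrt v)$, and JE is possible up to order $K+1-\Theta(1+V^{1/3})$.

We have not determined whether $(K-k^*)/V^{1/3}$ converges as $V\to\infty$, nor the true size of the error in Theorem~\ref{thm:range} for large $k$. Simultaneous caps on several sub-portfolios also remain to be studied under $k$-wise independence.

\appendix
\section{Proofs}\label{app}

\begin{proof}[Proof of Theorem~\ref{thm:range}(b)]
By the symmetry $\xi_i\mapsto1-\xi_i$, it suffices to show the following: if $\nu$ is $k$-wise independent with means $z_i$ and $Z\ge\ell$ holds $\nu$-almost surely, then $\ell\le\lambda_k(z_N)+13\sqrt v+5$.

\emph{Step 1: the parameters.} Let $t$ increase from $0$ to $\infty$, starting with $J=\emptyset$. When $t$ reaches $1/(2z_i-1)$ for a line with $z_i>\frac12$, move that line into $J$, handling ties one line at a time. At each stage, $\psi(z_i,t)=1$ for $i\in J$, and Lemma~\ref{lem:psi}(c) provides $p_i=p(z_i,t)$ for $i\notin J$. Put
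\[
D=\frac{k-|J|}2,\qquad a=D-\sum_{i\notin J}p_i,\qquad
s=\Bigl(\sum_{i\notin J}p_i(1-p_i)\Bigr)^{1/2}\le t\sqrt v .
\]
The difference $a-s$ tends to $k/2$ as $t\downarrow0$ and is continuous between moves. A move lowers it by at most $\frac12$ and occurs only when $t>1$.

Stop as soon as $a-s$ reaches zero continuously, or a move is due while $0<a-s\le\frac12$. If neither happens, stop at some $t\ge k$; then $a/t\le\frac12$ because $a\le k/2$. In every case $D>0$, so $D\ge\frac12$, and
\begin{equation}\label{eq:stop}
s\le a,\qquad a/t\le\sqrt v+\tfrac12 .
\end{equation}
Since $p_i\le\frac12$, we have $\frac12\le D\le a+2s^2\le a+2a^2$, which gives $a>0.3$.

\emph{Step 2: the test polynomial.} Let $Q=Q_g$ be given by~\eqref{eq:Q} on the lines outside $J$, with these $p_i$ and $g(j)=(D-j)_+$. As $\deg Q<D$, the polynomial $(Z-\ell)Q^2\prod_{i\in J}(1-\xi_i)$ has degree at most $k$. Its mean under $\nu$, and hence under $\E$, is non-negative. Therefore
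\[
\ell\,\E Q^2\le\sum_{i\notin J}\E[\xi_iQ^2].
\]
Write $G=g(|T|)$. Apply Lemma~\ref{lem:Q} and~\eqref{eq:ground} with $g_0=g(T_i)$ and $g_1=g(T_i+1)$, and sum over $i\notin J$. Since $|g_0-g_1|\le1$, the Cauchy--Schwarz inequality gives
\[
t\sum_{i\notin J}\E[\xi_iQ^2]+2\,\E\bigl[|T|\,G^2\bigr]
\le\sum_{i\notin J}\psi(z_i,t)\,\E G^2+ts\sqrt v .
\]
Now $|T|\,G^2=DG^2-G^3$, and $\sum_{i\notin J}\psi(z_i,t)-2D=\sum_{i\in N}\psi(z_i,t)-k$. Hence
\begin{equation}\label{eq:ell}
\ell\le\lambda_k(z_N)+\frac{2\,\E G^3}{t\,\E G^2}+\frac{s\sqrt v}{\E G^2}.
\end{equation}

\emph{Step 3: moments.} By Jensen's inequality, $\E G^2\ge a^2$. The third central moment of $|T|$ is non-negative because $p_i\le\frac12$, and the fourth is at most $3s^4+s^2$. Thus
\[
\E G^4\le\E(D-|T|)^4\le a^4+6a^2s^2+3s^4+s^2\le22a^4 ,
\]
and $\E G^3/\E G^2\le(\E G^4/\E G^2)^{1/2}\le4.7a$. By~\eqref{eq:stop}, the last two terms of~\eqref{eq:ell} total at most $9.4(\sqrt v+\frac12)+\sqrt v/0.3\le13\sqrt v+5$.
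\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:JE}(c)]
When $k$ is close to $K$, the polynomial in~\eqref{eq:selberg} has a small mean. We show that it is nevertheless large on a set that no $k$-wise independent law can avoid. As in the work of \citet{Br} on the limit of equal small atoms, the gain comes from the fact that $Z$ is an integer.

\emph{Step 1: reduction.} Put $W=V^{1/3}$. If no constant $c$ works, there is a sequence of instances with $(K+1-k)/W\to0$. Since $k\le K$, this forces $W\to\infty$ and $K-k=o(W)$. Below, $o(\cdot)$ refers to this sequence, and the constants in $O(\cdot)$, $\ll$ and $\gg$ are absolute.

Let $J=\{i:z_i\ge\frac12\}$. As $K-|J|\ge V/2$, we eventually have $k>|J|$. Conditioning as in part (b) removes the lines in $J$ without changing $K-k$ or $V$. So we may assume that all $z_i<\frac12$, and then $K=2\sigma$. Put
\[
\alpha_i=4z_iq_i=1-b_i^2,\qquad u=\sum_i\alpha_i=4v\ge W^3,\qquad
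D=\lfloor k/2\rfloor,\qquad x=\sigma-D .
\]
Then $0\le x=o(W)$. We use~\eqref{eq:Q} with $p_i=z_i$, and write $Q$ for $Q_g$ with $g(j)=(D-j)_+$. By~\eqref{eq:selberg}, the law $\nu$ of $\xi$ satisfies
\begin{equation}\label{eq:small}
\E_\nu[(Z-1)Q^2]=x\,\E(D-Z)_+\le x\sqrt v=o(W\sqrt u).
\end{equation}

\emph{Step 2: an unavoidable set.} Let $U_\theta=Q_g$ with $g(j)=\ee^{2\ii\theta j}$. It factorises as
\begin{equation}\label{eq:U}
U_\theta(\xi)=\ee^{\ii n\theta}\prod_{i:\,\xi_i=0}\frac{\cos\theta-\ii b_i\sin\theta}{\sqrt{q_i}}
\prod_{i:\,\xi_i=1}\bigl(-2\ii\sqrt{q_i}\,\sin\theta\bigr).
\end{equation}
Hence $|U_\theta|^2$ is the density, with respect to the independent law, of independent indicators with means $\alpha_i\sin^2\theta$. Under it, $Z$ and $Z_b$ have means $m_1=u\sin^2\theta$ and $m_2=V\sin^2\theta$, and their variances do not exceed these means. Let $\varepsilon=0.01$, and define
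\[
\mathcal G=\bigl\{\xi:\ |W^2Z/u-1|\le3\varepsilon,\ |Z_b/W-1|\le3\varepsilon\bigr\},\qquad
\mathcal E(\xi)=\int_0^\pi|U_\theta(\xi)|^2\dd\theta .
\]
We claim that
\begin{equation}\label{eq:mass}
\E_\nu[\mathcal E\,\mathbf 1_{\mathcal G}]\gg1/W .
\end{equation}

Fix a smooth, non-zero function $\omega:\mathbb R\to[0,1]$ supported in $[-2,-1]$, and write $\omega(s)=\int\hat\omega(y)\ee^{\ii sy}\dd y$. Let $R_\theta=Q_g$ with $g(j)=\omega((j-\sigma)/\sqrt v)\,\ee^{2\ii\theta j}$. Eventually $\deg R_\theta\le\sigma-\sqrt v\le D-1$. By Lemma~\ref{lem:Q} and the central limit theorem, $\E|R_\theta|^2=\E\,\omega((Z-\sigma)/\sqrt v)^2\gg1$. By linearity,
\[
R_\theta=\int\hat\omega(y)\,\ee^{-\ii y\sigma/\sqrt v}\,U_{\theta+y/\sqrt u}\dd y .
\]

Let $1\le W\theta\le1+\varepsilon$ and $d=y/\sqrt u$. Bounding the standard deviation and the shift of the mean separately, we obtain, in the $L^2$ norm of the independent law,
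\begin{align*}
\|(Z-m_1)U_{\theta+d}\|&\le\sqrt u\,(\theta+|d|)+u(2\theta|d|+d^2)\ll(1+y^2)\sqrt u/W,\\
\|(Z_b-m_2)U_{\theta+d}\|&\le\sqrt V(\theta+|d|)+V(2\theta|d|+d^2)\ll(1+y^2)\sqrt W .
\end{align*}
Since $\hat\omega$ decays rapidly, Minkowski's inequality gives
\[
\E[(Z-m_1)^2|R_\theta|^2]\ll u/W^2,\qquad \E[(Z_b-m_2)^2|R_\theta|^2]\ll W .
\]
These two polynomials and $|R_\theta|^2$ have degree at most $2D\le k$, so their means under $\nu$ are the same.

Outside $\mathcal G$, we eventually have $|Z-m_1|\ge\varepsilon u/(2W^2)$ or $|Z_b-m_2|\ge\varepsilon W/2$. Chebyshev's inequality therefore gives
\[
\E_\nu\bigl[|R_\theta|^2(1-\mathbf 1_{\mathcal G})\bigr]\ll W^2/u+1/W=o(1),
\]
and so $\E_\nu[|R_\theta|^2\mathbf 1_{\mathcal G}]\gg1$. For each $\xi$, Parseval's identity in $\theta$ and $0\le\omega\le1$ give $\int_0^\pi|R_\theta(\xi)|^2\dd\theta\le\mathcal E(\xi)$. Integrating over $1\le W\theta\le1+\varepsilon$ proves~\eqref{eq:mass}.

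\emph{Step 3: an integral for $Q$.} Fix $\xi\in\mathcal G$; all estimates below are uniform in $\xi$. Note that $Z\to\infty$ and $Z=o(u)$. By~\eqref{eq:Q} and~\eqref{eq:U}, $U_\theta(\xi)$ is a real polynomial in $w=\ee^{2\ii\theta}$ divisible by $(1-w)^Z$. The value $Q(\xi)$ is the coefficient of $w^{D-1}$ in $U_\theta(\xi)/(1-w)^2$. Since $(1-w)^2=-4w\sin^2\theta$, we obtain
\begin{equation}\label{eq:Qint}
Q(\xi)=-\frac1{2\pi}\int_0^{\pi/2}M(\theta)\cos\Bigl(\Psi(\theta)-\frac{\pi Z}2\Bigr)\dd\theta,
\end{equation}
where $M(\theta)=|U_\theta(\xi)|/\sin^2\theta$ and
\[
\Psi(\theta)=2x\theta+\sum_i\xi_i\arctan(b_i\tan\theta)-\Gamma(\tan\theta).
\]
On the window $|W\theta-1|\le3\varepsilon$, formula~\eqref{eq:Gamma} gives $\Psi(\theta)=Z_b\theta-V\theta^3/3+o(1)$, which eventually lies in $[\frac12,1]$. Because $Z$ is an integer, the cosine in~\eqref{eq:Qint} is one of $\pm\cos\Psi$ and $\pm\sin\Psi$. On the window, it therefore has constant sign and modulus at least $\sin\frac12$.

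\emph{Step 4: the amplitude.} In the variable $s=\sin\theta$,
\[
\log M=\text{const}+(Z-2)\log s+\frac12\sum_{i:\,\xi_i=0}\log(1-\alpha_is^2).
\]
Put $u'=\sum_{i:\,\xi_i=0}\alpha_i$, so that $u-Z\le u'\le u$. The second derivative of $\log M$ in $s$ is at most $-u'$ on $(0,1)$. The first derivative vanishes at a point $s_*=\sin\theta_*$ with $s_*^2=(1+o(1))Z/u$, so eventually $|W\theta_*-1|\le2\varepsilon$. For $|s-s_*|\le u^{-1/2}=o(1/W)$, the second derivative is at least $-3u$. Also, $|\sin\theta-\sin\theta_*|\ge|\theta-\theta_*|/2$ on $[0,\pi/2]$. With $M_*=M(\theta_*)$, it follows that
\[
M(\theta)\le M_*\,\ee^{-u(\theta-\theta_*)^2/10}\quad\text{on }(0,\pi/2),\qquad
M(\theta)\ge\ee^{-3/2}M_*\quad\text{for }|\theta-\theta_*|\le u^{-1/2}.
\]

The window thus contributes $\gg M_*u^{-1/2}$ in modulus to~\eqref{eq:Qint}. Outside it, $|\theta-\theta_*|\ge\varepsilon/W$ and $\sqrt u/W\to\infty$, so the contribution is $o(M_*u^{-1/2})$. Hence $Q(\xi)^2\gg M_*^2/u$. The same upper bound on $M$ gives
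\[
\mathcal E(\xi)=2\int_0^{\pi/2}M(\theta)^2\sin^4\theta\dd\theta\ll M_*^2\,u^{-1/2}W^{-4}.
\]

\emph{Step 5: conclusion.} On $\mathcal G$ we have $Z-1\gg u/W^2$, so Step~4 yields $(Z-1)Q^2\gg W^2\sqrt u\;\mathcal E$ there. Outside $\mathcal G$, $(Z-1)Q^2\ge0$ holds $\nu$-almost surely, by JE. With~\eqref{eq:mass}, we obtain $\E_\nu[(Z-1)Q^2]\gg W\sqrt u$, which contradicts~\eqref{eq:small}.
\end{proof}

\end{document}
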